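# TrimML: Learning to Call ML Prediction APIs at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

FrugalML (Chen, Zaharia and Zou, 2020) learns from $N$ samples how to call $K$ paid prediction APIs on an $L$-class task within a budget. Its guarantee assumes Lipschitz continuity, contains a discretization error, and has a running time exponential in $L$. We remove all three limitations. Our algorithm, TrimML, returns a strategy from the same class in time $O(NK(K+\log N))$. For every data distribution, with probability $1-\epsilon$, the strategy meets the budget and loses accuracy $O(\Delta)$. Here $\Delta\le\sqrt{(L\log K+\log(1/\epsilon))/N}$ is an explicit rate that depends on the prices and the budget. We prove a matching lower bound for every price vector, budget, $K$, $L$, $N$ and $\epsilon\le 1/8$. It also shows that the $\sqrt{\log L}$ dependence stated for FrugalML cannot be achieved by any algorithm.

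## 1 Introduction

Commercial prediction APIs differ in price and in the inputs they handle well. A user can therefore save money by calling one service first and paying for a second only when the first answer looks unreliable. Chen, Zaharia and Zou [1] formalized this as FrugalML, in which the confidence threshold and the second service both depend on the first service's predicted label.

Their main result [1, Theorem 3] assumes that conditional accuracies are $\gamma$-Lipschitz in the thresholds. For a grid size $M$, it states running time and accuracy loss
$$O(NMK^2+K^3M^3L+M^LK^2)\qquad\text{and}\qquad O\Big(\sqrt{\tfrac{\log(MKL/\epsilon)}{N}}+\tfrac{\gamma}{M}\Big).\tag{1.1}$$

There are two obstacles to doing better. The optimization is nonconvex, because a mixture of two thresholds for one label is generally not a FrugalML strategy. Also, a strategy's cost is only estimated. Reserving part of the budget against that error makes the loss grow with the ratio of the highest price to the spare budget.

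We address the first obstacle with a dynamic program whose tables have square-root size. We address the second by cancelling a small mass of the *most expensive calls*, which needs no budget reserve.

**Contributions.**

1. We give an $O(NK(K+\log N))$-time learner with loss at most $168\Delta$. It meets the budget with high probability and makes no assumption on the distribution (Theorem 4).
2. We show that no learner can guarantee loss $\Delta/128$, whatever the prices and the budget (Theorem 5). This determines the minimax rate with no logarithmic gap.
3. We show that the loss in (1.1) cannot hold with a constant independent of $L$, even for constant $\gamma$ (Corollary 6). Our factor $\sqrt L$ is thus a necessary correction.
4. We show that the exponent of $K$ in our running time is optimal under the Orthogonal Vectors conjecture (Proposition 7).

**Related Work.**

**API Selection:** The closest work is [1], from which we take the model and the observation that two base services suffice. FrugalMCT [2] avoids exponential time by fixing a base service and using a fitted accuracy predictor. Its guarantee concerns *predicted* accuracy under a density assumption, so it does not bound the loss against the best FrugalML strategy.

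**Cascades and Routers:** Optimal cascading rules are characterized in [3], and optimal per-class thresholds in [4]. C3PO [5] proves cost and generalization bounds for thresholds on a fixed grid, searched exhaustively. Minimax rates are known for nonparametric routing [6] and for fitting a predictor on an affordable collection of models [7]. We know of no earlier minimax rate for the problem of [1].

**Constrained Policy Learning:** Kitagawa and Tetenov [8] obtain optimal rates for VC classes of policies and enforce a capacity limit by random rationing. Theory of this kind already suggests the order $\sqrt{L\log K/N}$ when there is no budget. Sun [9] shows that, for deterministic policies with estimated costs, uniform feasibility and uniform optimality can be incompatible. Our trimming step is random rationing ordered by price.

**Techniques:** Our analysis of trimming uses stochastic dominance, in the spirit of the dominated empirical distribution of Guo, Huang and Zhang [10]. We also use offset symmetrization [11], rounding and merging from knapsack approximation schemes [12, 13], and Assouad-type testing arguments [14].

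## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $i\vee j=\max\{i,j\}$. Logarithms are natural. Running times count operations on real numbers, and strategies are stored sparsely. Throughout, $K,L\ge2$ and $0<\epsilon\le1/8$.

**ML Tasks.** A data point $x\sim D$ has true label $y(x)\in[L]$. Service $k$ returns a label $y_k(x)\in[L]$ and a score $q_k(x)\in[0,1]$, and earns reward $r_k=\mathbf 1\{y_k=y\}$. We identify $x$ with the record $(y,(y_k,q_k)_{k\le K})$. The learner sees $N$ i.i.d. records $x_1,\dots,x_N$, whose empirical distribution is $\hat D$.

**MLaaS Market.** The known prices are sorted as $0\le c_1\le\dots\le c_K$. The budget is $b\ge c_1$, and $\beta=b-c_1$ is the spare budget.

## 3 TrimML: A Minimax Optimal Approach to Learning Calling Strategies

This section presents the learner and its guarantee. Proofs are in the appendix.

As in [1], a strategy $s=(p,Q,P)$ first calls a *base service* $i$ drawn from the distribution $p$ and observes $\ell=y_i(x)$. If $q_i(x)$ is below the threshold $Q_{i\ell}\in[0,1]$, it draws an *add-on service* $j$ with probability $P_{i\ell j}$ and returns $y_j(x)$. Otherwise it returns $\ell$. Let $R_\mu(s)$ and $C_\mu(s)$ be its expected accuracy and cost under a distribution $\mu$.

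**Definition 1.** Let $\mathrm{OPT}=\sup\{R_D(s):C_D(s)\le b\}$. A strategy $s$ is *$\lambda$-optimal* if $C_D(s)\le b$ and $R_D(s)\ge\mathrm{OPT}-\lambda$.

**Remark 1.** Drawing $j=i$ keeps the base answer. It is not a second call and costs nothing. This is the convention of the solver in [1, Problem (B.1)].

### 3.1 Price Structure of Feasible Strategies

The budget limits how often each service can be used. Define
$$\pi_k=\min\Big\{1,\frac{\beta}{c_k-c_1}\Big\},\qquad \rho_k=\min\Big\{1,\frac{\beta}{c_k}\Big\},\qquad d_k=L\log k+\log\frac1\epsilon,$$
where a zero denominator gives the value $1$. A feasible strategy uses service $k$ as its base with probability at most $\pi_k$, and as one of two calls with probability at most $\rho_k$. Both sequences are nonincreasing.

**Definition 2.** The *rate* is $\Delta=\max\{\alpha,\delta\}$, where
$$\alpha=\max_{2\le k\le K}\pi_k\min\Big\{1,\sqrt{\frac{\log(k/\epsilon)}N}\Big\},\qquad \delta=\max_{2\le k\le K}\min\Big\{\rho_k,\sqrt{\frac{\rho_kd_k}N}\Big\}.$$

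The term $\alpha$ accounts for learning the base service, and $\delta$ for learning the add-on rules.

Let $u_j^\mu(s)$ be the probability that $s$ calls service $j$ second, and let $U_\mu(s)=\sum_ju_j^\mu(s)$. A *thinning* of $s$ multiplies each $P_{i\ell j}$, $j\ne i$, by a factor $\theta_{ij}\in[0,1]$ and moves the removed probability to $P_{i\ell i}$. Under any $\mu$, thinning does not increase cost, and it lowers $R_\mu$ by at most the decrease in $U_\mu$.

The thinning $\mathrm{Trim}_\mu(s,\tau)$ cancels the most expensive second calls, up to total mass $\tau$. If $U_\mu(s)\le\tau$, all factors are $0$. Otherwise let $j^*$ be the largest index with $\sum_{j\ge j^*}u_j^\mu(s)>\tau$, and set
$$\theta_{ij}=1\ \ (j<j^*),\qquad \theta_{ij^*}=\frac{\sum_{j\ge j^*}u^\mu_j(s)-\tau}{u^\mu_{j^*}(s)},\qquad \theta_{ij}=0\ \ (j>j^*).$$
Trimming transfers feasibility from one distribution to another, at a loss that does not involve the prices.

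**Lemma 1.** *Suppose every thinning $s'$ of $s$ satisfies $|U_\mu(s')-U_\nu(s')|\le\tau$. Then $\tilde s=\mathrm{Trim}_\mu(s,\tau)$ satisfies $C_\nu(\tilde s)\le C_\mu(s)$ and $R_\mu(\tilde s)\ge R_\mu(s)-\tau$.*

Second calls that are too rarely affordable can be ignored. Let $K_0$ be the largest $k\ge2$ with $\rho_k>\delta$, or $K_0=1$ if there is none. Call $s$ *admissible* if $P_{i\ell j}=0$ whenever $j\neq i$ and $i\vee j>K_0$.

**Lemma 2.** *Let $\kappa=\mathbb E_Dr_1-\mathbb E_{\hat D}r_1$. With probability at least $1-\epsilon$, every admissible $s$ with $\min\{C_D(s),C_{\hat D}(s)\}\le b$ satisfies*
$$|U_D(s)-U_{\hat D}(s)|\le36\delta,\qquad |R_D(s)-R_{\hat D}(s)-\kappa|\le4\alpha+36\delta .$$

### 3.2 A Fast Algorithm

It suffices to solve the empirical problem to precision $O(\delta)$. The solver in Appendix B merges labels along a binary tree. For a group of labels covering $n$ samples it keeps about $\sqrt n$ partial solutions, so each merge takes linear time.

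**Lemma 3.** *In time $O(NK(K+\log N))$, the solver returns an admissible $\bar s$ with at most two base services and $C_{\hat D}(\bar s)\le b$. It satisfies $R_{\hat D}(\bar s)\ge R_{\hat D}(s)-14\delta$ for every admissible $s$ with $C_{\hat D}(s)\le b$.*

> **Algorithm 1: TrimML Strategy Training.**
>
> **Input:** prices $c$, budget $b$, confidence $\epsilon$, records $x_1,\dots,x_N$.
> 1. Compute $\delta$ and $K_0$.
> 2. Run the solver to obtain $\bar s$.
> 3. Return $\hat s=\mathrm{Trim}_{\hat D}(\bar s,36\delta)$.

**Theorem 4.** *Algorithm 1 runs in time $O(NK(K+\log N))$. For every distribution $D$, with probability at least $1-\epsilon$,*
$$C_D(\hat s)\le b\qquad\text{and}\qquad \mathrm{OPT}-R_D(\hat s)\le168\,\Delta\le168\sqrt{\frac{L\log K+\log(1/\epsilon)}{N}} .$$

Scores may have atoms, services may be free, and the spare budget may be zero. The rate can be much smaller than the last bound, as the following cases show.

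| Market | $\Delta$ |
|---|---|
| $b\ge c_1+c_K$ | $\min\{1,\sqrt{d_K/N}\}$ |
| $c_1=0$, all other prices $1$, $b\le1$ | $\min\{b,\sqrt{b\,d_K/N}\}$ |
| All prices equal to $b>0$ | $\min\{1,\sqrt{\log(K/\epsilon)/N}\}$ |

## 4 Lower Bounds

**Accuracy.** The rate is optimal in each individual market. A *learner* here is any map from $N$ records to a strategy, possibly randomized and with unlimited running time.

**Theorem 5.** *Fix any $K,L,N,\epsilon,c,b$ with $\Delta>0$. For every learner there is a distribution $D$ under which, with probability greater than $\epsilon$, its output is not $(\Delta/128)$-optimal.*

**Effects of the Number of Labels.** Lipschitz continuity does not restore a logarithmic dependence on $L$.

**Corollary 6.** *Let $K=2$, $c=(1,1)$, $b=2$ and $N=L$. For every learner there is a distribution that satisfies the Lipschitz assumption of [1] with $\gamma=72$ and under which the loss exceeds $1/400$ with probability greater than $1/8$.*

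With $M=L$, the loss in (1.1) would tend to zero on these instances. The discrepancy comes from the concentration step in [1]. It treats each per-label estimate as an average of $N$ samples, although only the samples with that predicted label contribute.

**Running Time.** The Orthogonal Vectors problem asks whether two of $K$ given subsets of $[m]$ are disjoint. The Orthogonal Vectors conjecture says that no randomized algorithm solves it in time $K^{2-\zeta}\mathrm{poly}(m)$ for any $\zeta>0$ (see [15]).

**Proposition 7.** *Let $0<\zeta<1$. Suppose a learner runs in time $K^{2-\zeta}\mathrm{poly}(N)$ for $L=2$ and, for every $D$, is $O(\Delta)$-optimal with probability at least $7/8$ (taking $\epsilon=1/8$). Then Orthogonal Vectors can be solved with probability at least $7/8$ in time $K^{2-\zeta}\mathrm{poly}(m\log K)$.*

## 5 Conclusion and Open Problems

We determined the minimax accuracy loss of learning a FrugalML strategy for all prices and budgets, and attained it in time nearly linear in the sample size. The results are theoretical, and the constants are not optimized. Open problems include choosing the trimmed mass from the data, adapting to skewed label frequencies, and finding the corresponding rate for three or more calls.

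## A Extra Notations

Let $E_{i\ell}(t)=\{x:y_i(x)=\ell,\ q_i(x)<t\}$. For $j\ne i$, the probability of calling $i$ and then $j$ is
$$w_{ij}^\mu(s)=p_i\sum_\ell P_{i\ell j}\,\mu\big(E_{i\ell}(Q_{i\ell})\big),$$
so $u_j^\mu=\sum_{i\ne j}w^\mu_{ij}$. Define
$$G_\mu(s)=\sum_{i\ne j}\sum_\ell p_iP_{i\ell j}\,\mathbb E_\mu\big[(r_j-r_i)\mathbf 1_{E_{i\ell}(Q_{i\ell})}\big],\qquad W_\mu(s)=\sum_{i\ne j}\frac{w^\mu_{ij}(s)}{\rho_{i\vee j}},$$
with $0/0=0$ in such sums. Then
$$R_\mu(s)=\sum_ip_i\,\mathbb E_\mu r_i+G_\mu(s),\qquad C_\mu(s)=\sum_ip_ic_i+\sum_jc_ju_j^\mu(s).\tag{A.1}$$
The definitions of $\delta$ and $K_0$ give
$$0<\delta<\rho_k\quad\text{and}\quad\rho_kd_k\le N\delta^2\qquad(2\le k\le K_0).\tag{A.2}$$
In particular, $K_0\ge2$ implies $L\log2\le d_2<N$.

## B Algorithm Subroutines

The solver builds a list of *options* for each base $i$ and then mixes them. If $K_0=1$ or $i>K_0$, the only option makes no second call. It has value $\mathbb E_{\hat D}r_i$ and cost $c_i$. For each remaining base $i$, proceed as follows.

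A *rule* for label $\ell$ is a threshold $t$ together with a distribution $\Pi$ on $[K_0]$. Let $m(t)$ be the number of samples in $E_{i\ell}(t)$, and let $g_j(t)$ be the sum of $r_j-r_i$ over them. The rule has *gain* $\sum_j\Pi_jg_j(t)$ and *spend* $m(t)\sum_{j\ne i}\Pi_jc_j$. Gains and spends add across labels.

Take a binary tree of depth $\lceil\log_2L\rceil$ whose leaves are the labels, and identify each node $v$ with the labels below it. Let $n_v$ be the number of samples with $y_i\in v$. We compute $F_v(a)$ for each integer $0\le a\le\sqrt{n_v}$. Each entry is either $\infty$ or the spend of a choice of one rule per label in $v$ with total gain at least $a^2$. These choices are stored by pointers.

**Leaf Tables.** Group the attainable counts $m(t)$, $t\in[0,1]$, by the value of $\lfloor\sqrt{m(t)}\rfloor$. From each group keep one threshold with the smallest count. All counts are attained at $0$, $1$ or a sample score. Let $F_\ell(a)$ be the least spend of a rule that uses a kept threshold and has gain at least $a^2$. Note that $F_\ell(0)=0$.

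**Merging Tables.** For a node $v$ with children $v',v''$, set
$$F_v(a)=\min\Big\{F_{v'}(a')+F_{v''}(a''):\ \big\lfloor\sqrt{a'^2+a''^2}\big\rfloor=a\Big\}.$$
Each finite root entry gives an option with value $\mathbb E_{\hat D}r_i+a^2/N$ and cost $c_i+F_{[L]}(a)/N$.

**Choosing the Base Services.** Among single options and mixtures of two options with *different* bases, return one of largest value with cost at most $b$. Service 1 alone is always available. Because the bases differ, the result $\bar s$ is a valid strategy. It is admissible, its empirical cost is the stated cost, and its empirical accuracy is at least the stated value.

## C Missing Proofs

### C.1 Helpful Lemmas

We use three standard inequalities.

- **Hoeffding.** The mean of $N$ i.i.d. variables in $[-1,1]$ differs from its expectation by more than $t$ with probability at most $2e^{-Nt^2/2}$.
- **Ville.** A nonnegative supermartingale started at $1$ ever reaches $t>0$ with probability at most $1/t$.
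- **Bretagnolle–Huber** [14, Lemma 2.6]. Every event $A$ satisfies $\mu(A^c)+\nu(A)\ge\frac12e^{-\mathrm{KL}(\mu\|\nu)}$.

**Lemma 8.** *If $C_\mu(s)\le b$, then $\sum_ip_i/\pi_i\le2$, $W_\mu(s)\le2$ and $U_\mu(s)\le\rho_2$.*

*Proof.* By (A.1) and $\sum_jw^\mu_{ij}\le p_i$,
$$\beta\ge\sum_ip_i(c_i-c_1)+\sum_{i\ne j}w^\mu_{ij}c_j\ge\sum_{i\ne j}w^\mu_{ij}(c_i+c_j-c_1)\ge\sum_{i\ne j}w^\mu_{ij}c_{i\vee j}\ge c_2U_\mu(s).$$
Together with $U_\mu\le1$, this gives the last claim. If $\beta>0$, the first two follow from $1/\pi_i\le1+(c_i-c_1)/\beta$ and $1/\rho_k\le1+c_k/\beta$. If $\beta=0$, the display shows that every nonzero numerator in the two sums has denominator $1$. ∎

**Lemma 9.** *Let $2\le k\le K$, let $T\ge1$ be an integer, let $0<\omega\le1$, and put*
$$\theta=\min\Big\{\frac14,\ \frac18\sqrt{\frac{T\log k+\log(1/\epsilon)}{N\omega}}\Big\}.$$
*For $\sigma\in[k]^T$, an observation is blank with probability $1-\omega$. Otherwise it is $(\ell,r)$, where $\ell$ is uniform on $[T]$ and, given $\ell$, the bits $r_1,\dots,r_K$ are independent with means $\frac12+\theta\mathbf 1\{j=\sigma_\ell\}$. Suppose a randomized estimator maps $N$ i.i.d. observations to distributions $z_1,\dots,z_T$ on $[K]$, and let*
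$$Z_\sigma=\frac1T\sum_\ell\big(1-z_\ell(\sigma_\ell)\big).$$
*Then $\Pr_\sigma[Z_\sigma>1/8]>\epsilon$ for some $\sigma$.*

*Proof.* We have $32N\omega\theta^2\le\max\{T\log k,\log(1/\epsilon)\}$, which leaves two cases.

*Case 1: $32N\omega\theta^2\le T\log k$.* Fix $\ell$ and the other coordinates of $\sigma$. Let $\mathbb E_0$ refer to the model in which all bits at $\ell$ are fair. Let $\Lambda_j$ be the likelihood ratio of the sample under $\sigma_\ell=j$ against this model. Each observation at $\ell$ contributes the factor $1+2\theta(2r_j-1)$, so $\mathbb E_0\Lambda_j=1$ and
$$\mathbb E_0\Lambda_j^2=(1+4\theta^2\omega/T)^N\le k^{1/8}\le1+\frac{k-1}8 .$$
By the Cauchy–Schwarz and Jensen inequalities,
$$\frac1k\sum_{j\le k}\mathbb E_0[z_\ell(j)\Lambda_j]\le\frac1k+\frac1k\,\mathbb E_0\sqrt{\sum_{j\le k}(\Lambda_j-1)^2}\le\frac1k+\sqrt{\frac{1-1/k}8}\le\frac34 .$$
Thus $\mathbb EZ_\sigma\ge1/4$ for uniformly random $\sigma$. Since $Z_\sigma\le1$, we get $\Pr[Z_\sigma>1/8]\ge1/7>\epsilon$, and so the same holds for some fixed $\sigma$.

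*Case 2: $32N\omega\theta^2\le\log(1/\epsilon)$.* Compare $\sigma\equiv1$ with $\sigma\equiv2$. The divergence between the two sample distributions is
$$N\omega\theta\log\frac{1+2\theta}{1-2\theta}\le8N\omega\theta^2\le\tfrac14\log(1/\epsilon).$$
The two events $\{Z_\sigma\le1/8\}$ are disjoint. By Bretagnolle–Huber, one of them fails under its own $\sigma$ with probability at least $\epsilon^{1/4}/4$. This exceeds $\epsilon$ because $\epsilon\le1/8$. ∎

### C.2 Proof of Lemma 1

Trimming decreases $U_\mu$ by at most $\tau$, which gives the accuracy bound. For the cost, we claim that
$$\sum_{j\ge k}u_j^\nu(\tilde s)\le\sum_{j\ge k}u_j^\mu(s)\qquad\text{for all }k\in[K].\tag{C.1}$$
If $U_\mu(s)\le\tau$ or $k>j^*$, the left side is zero. Otherwise, obtain $s'$ from $\tilde s$ by cancelling all second calls to services $j<k$. This is a thinning of $s$, so
$$\sum_{j\ge k}u_j^\nu(\tilde s)=U_\nu(s')\le U_\mu(s')+\tau=\sum_{j\ge k}u_j^\mu(s).$$
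Multiply (C.1) by $c_k-c_{k-1}\ge0$, where $c_0=0$, and sum over $k$. This gives $\sum_jc_ju_j^\nu(\tilde s)\le\sum_jc_ju_j^\mu(s)$. The base cost is unchanged, so (A.1) finishes the proof. ∎

### C.3 Proof of Lemma 2

If $K_0=1$, admissible strategies have $U=G=0$ and only Step 3 is needed. In Steps 1 and 2, assume $K_0\ge2$.

**Step 1: One base service.** Fix $i\le K_0$. For $j\in J=[K_0]\setminus\{i\}$, let $\eta_j=\delta/(2\rho_{i\vee j})$. Fix one of the four families $\phi_j=r_j-r_i$, $\phi_j=r_i-r_j$, $\phi_j=1$ and $\phi_j=-1$. For $a=(t_\ell,j_\ell)_{\ell\le L}\in([0,1]\times J)^L$, put
$$f_a=\sum_\ell\phi_{j_\ell}\mathbf 1_{E_{i\ell}(t_\ell)},\qquad h_a=\sum_\ell\eta_{j_\ell}\mathbf 1_{E_{i\ell}(t_\ell)}.$$
With independent uniform signs $\xi_n$, define
$$X=\frac1\delta\sup_a\big[\mathbb E_Df_a-\mathbb E_{\hat D}f_a-\mathbb E_Dh_a-\mathbb E_{\hat D}h_a\big],\qquad Y=\frac1{N\delta}\sup_a\sum_n\big[\xi_nf_a(x_n)-h_a(x_n)\big].$$
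By left continuity in the thresholds, both suprema can be taken over rational thresholds, so they are measurable.

Introduce an independent sample $(x_n')$, apply Jensen's inequality, and swap $x_n$ with $x_n'$ according to $\xi_n$. For $\lambda>0$ this gives
$$\mathbb Ee^{\lambda X}\le\mathbb E\exp\Big(\frac\lambda{N\delta}\sup_a\sum_n\big[\xi_n(f_a(x_n')-f_a(x_n))-h_a(x_n')-h_a(x_n)\big]\Big)\le\mathbb Ee^{2\lambda Y}.\tag{C.2}$$
The last step splits the supremum into two terms, each distributed as $N\delta Y$, and applies Cauchy–Schwarz.

Now condition on the sample. Then $Y=\sum_\ell\max_{j\in J}Y_{\ell j}$, where
$$Y_{\ell j}=\frac1{N\delta}\sup_t\sum_{n:\,x_n\in E_{i\ell}(t)}\big(\xi_n\phi_j(x_n)-\eta_j\big).$$
Different labels use disjoint sets of signs, so the $L$ maxima are independent.

Order the samples with $y_i=\ell$ by their scores $q_i$, and let $S_m$ be the partial sums of $\xi_n\phi_j(x_n)-\eta_j$. Then $N\delta Y_{\ell j}\le\max_{m\ge0}S_m$. Since $|\phi_j|\le1$ and $\cosh(2\eta_j)\le e^{2\eta_j^2}$, the process $e^{2\eta_jS_m}$ is a supermartingale. Ville's inequality and (A.2) give, for $v\ge0$,
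$$\Pr[Y_{\ell j}\ge v]\le\exp(-N\delta^2v/\rho_{i\vee j})\le\exp(-d_{i\vee j}v).$$
Let $d=d_{i\vee2}$. For every $j\in J$ we have $d_{i\vee j}\ge d$ and $d_{i\vee j}\ge L\log(i\vee j)$. Hence
$$\Pr\Big[\max_jY_{\ell j}\ge\frac2L+v\Big]\le e^{-dv}\sum_{j\ne i}(i\vee j)^{-2}\le e^{-dv},$$
because the sum is at most $(i-1)/i^2+\sum_{j\ge2}j^{-2}<0.25+0.65$.

Each maximum is therefore stochastically dominated by $2/L$ plus an exponential variable of rate $d$. By independence, $\mathbb Ee^{dY/2}\le(2e^{d/L})^L\le e^{2d}$. Markov's inequality and (C.2) with $\lambda=d/4$ give
$$\Pr[X>16]\le e^{-2d}\le\epsilon^2(i\vee2)^{-4}.$$
Summing over $i$ and the four families, all the variables $X$ are at most $16$, except with probability $0.6\epsilon^2$.

**Step 2: All admissible strategies.** Given an admissible $s$, draw $i\sim p$ and $j_\ell\sim P_{i\ell\cdot}$, and set $t_\ell=Q_{i\ell}$. Encode a draw $j_\ell=i$ by $t_\ell=0$, and let bases $i>K_0$ contribute zero. The average of $\mathbb E_\mu f_a$ is then $\pm G_\mu(s)$ or $\pm U_\mu(s)$, and the average of $\mathbb E_\mu h_a$ is $\delta W_\mu(s)/2$. Step 1 gives, for all admissible $s$ at once,
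$$\max\big\{|G_D(s)-G_{\hat D}(s)|,\ |U_D(s)-U_{\hat D}(s)|\big\}\le\tfrac\delta2\big(W_D(s)+W_{\hat D}(s)\big)+16\delta.\tag{C.3}$$

Let $s'$ be the thinning of $s$ with factors $\theta_{ij}=\delta/\rho_{i\vee j}<1$ for distinct $i,j\le K_0$. For every $\mu$ it satisfies $U_\mu(s')=\delta W_\mu(s)$ and $W_\mu(s')\le W_\mu(s)$. Applying (C.3) to $s'$ yields
$$|W_D(s)-W_{\hat D}(s)|\le\tfrac12\big(W_D(s)+W_{\hat D}(s)\big)+16 .$$
If $s$ is feasible under $D$ or $\hat D$, the smaller of $W_D(s)$ and $W_{\hat D}(s)$ is at most $2$ by Lemma 8. The larger is then at most $38$, so the right side of (C.3) is at most $36\delta$.

**Step 3: Base accuracies.** By Hoeffding's inequality, except with probability $\sum_{i\ge2}2\epsilon^2/i^2\le1.3\epsilon^2$, every $i\ge2$ satisfies
$$|\mathbb E_Dr_i-\mathbb E_{\hat D}r_i-\kappa|\le2\min\big\{1,\sqrt{\log(i/\epsilon)/N}\big\}.$$
The right side is at most $2\alpha/\pi_i$ when $\pi_i>0$, and the left side vanishes for $i=1$. By Lemma 8, the $p$-weighted sum of these errors is at most $4\alpha$. Combining this with Step 2 and (A.1) proves the lemma, with failure probability at most $1.9\epsilon^2\le\epsilon$. ∎

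### C.4 Proof of Lemma 3

**Accuracy.** Let $s$ be admissible with $C_{\hat D}(s)\le b$, and fix a base $i$ for which tables are built. Put
$$b_\ell=(1-P_{i\ell i})\,m(Q_{i\ell}),\qquad b_v=\sum_{\ell\in v}b_\ell,\qquad B_i=b_{[L]}.$$
These are expected numbers of second calls on the sample, given base $i$. We use the inequality $0\le x-\lfloor\sqrt x\rfloor^2\le2\sqrt x$, valid for all $x\ge0$.

At leaf $\ell$, replace $Q_{i\ell}$ by the kept threshold of its group. This removes at most $2\sqrt{m(Q_{i\ell})}$ samples, each contributing at most $1-P_{i\ell i}$ to the gain. So the spend does not increase and the gain falls by at most $2\sqrt{b_\ell}$.

Call the new gain $g'$, and note that $g'\le b_\ell$. Set $a_\ell=\lfloor\sqrt{\max\{g',0\}}\rfloor$. Then $a_\ell^2\le b_\ell$, and $F_\ell(a_\ell)$ is at most the original spend. Also, $a_\ell^2$ is at least the original gain minus $4\sqrt{b_\ell}$.

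At an internal node, set $a_v=\lfloor\sqrt{a_{v'}^2+a_{v''}^2}\rfloor$. By induction, $a_v^2\le a_{v'}^2+a_{v''}^2\le b_v$, and $F_v(a_v)$ is at most the original spend on $v$. The rounding at $v$ loses at most $2\sqrt{b_v}$.

There are at most $2^h$ internal nodes at depth $h$, their label sets are disjoint, and $2^h<L$. By Cauchy–Schwarz, the total loss of gain is at most
$$4\sqrt{LB_i}+2\sum_{h\ge0:\,2^h<L}\sqrt{2^hB_i}\le\Big(4+\frac2{1-2^{-1/2}}\Big)\sqrt{LB_i}\le11\sqrt{LB_i}.$$

We have now selected one option per base, with no loss for bases without tables. Their mixture with weights $p$ costs at most $b$. If $K_0=1$, its value is $R_{\hat D}(s)$. Otherwise, Lemma 8 gives $\sum_ip_iB_i=NU_{\hat D}(s)\le N\rho_2$. By Jensen's inequality and (A.2), the value falls short of $R_{\hat D}(s)$ by at most
$$11\sqrt{L\rho_2/N}\le11\delta/\sqrt{\log2}\le14\delta .$$
Optimizing the weights of these $K$ options is a linear program over the simplex with one extra inequality. As in [1, Lemma 1], it has an optimal vertex with at most two nonzero weights. The solver considers that solution.

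**Running time.** Tables are built only when $K_0\ge2$, and then $L=O(N)$. For one base, sorting takes $O(N\log N)$ time, and computing all prefix sums $g_j(t)$ takes $O(NK)$.

For a fixed leaf, $t$ and $a$, the best $\Pi$ corresponds to a leftmost point of height at least $a^2$ in the convex hull of the points $(m(t)c_j\mathbf 1\{j\ne i\},\,g_j(t))$. The prices are sorted, so finding it takes $O(K)$ time. All leaves together take $O(K\sum_\ell(\sqrt{n_\ell}+1)^2)=O(NK)$.

The merge at $v$ takes $O(n_v+1)$ time, so all merges take $O(N\log L)$. Over all bases, building the tables takes $O(NK(K+\log N))$.

Finally, there are $O(K\sqrt N)$ options, and the best mixture of a given pair is found in constant time. This step takes $O(NK^2)$. ∎

### C.5 Proof of Theorem 4

Computing the masses $u_j^{\hat D}(\bar s)$ and trimming take $O(NK)$ time, so Lemma 3 gives the running time.

Work on the event of Lemma 2. Thinning preserves admissibility and feasibility. Hence Lemma 1 applies, with $\tau=36\delta$ and $\{\mu,\nu\}=\{D,\hat D\}$, to every admissible strategy that is feasible under $D$ or $\hat D$.

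**Budget.** Applying Lemma 1 to $\bar s$ gives $C_D(\hat s)\le C_{\hat D}(\bar s)\le b$ and $R_{\hat D}(\hat s)\ge R_{\hat D}(\bar s)-36\delta$.

**Accuracy.** Take any $s$ with $C_D(s)\le b$. Obtain an admissible $s_1$ by cancelling all second calls with $i\vee j>K_0$. These calls have $\rho_{i\vee j}\le\delta$, so their mass is at most $\delta W_D(s)\le2\delta$ by Lemma 8.

Let $s_2=\mathrm{Trim}_D(s_1,36\delta)$. By Lemma 1,
$$C_{\hat D}(s_2)\le b\qquad\text{and}\qquad R_D(s_2)\ge R_D(s)-38\delta .$$
Lemma 3 therefore applies to $s_2$, and it gives $R_{\hat D}(\hat s)\ge R_{\hat D}(s_2)-50\delta$.

Apply Lemma 2 to both $\hat s$ and $s_2$. The term $\kappa$ cancels, leaving
$$R_D(\hat s)\ge R_D(s_2)-50\delta-2(4\alpha+36\delta)\ge R_D(s)-8\alpha-160\delta .$$
Taking the supremum over $s$ bounds the loss by $168\Delta$. Finally, $\Delta\le\sqrt{d_K/N}$ by Definition 2. ∎

### C.6 Proof of Theorem 5

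We convert the observations of Lemma 9 into records by randomized maps that do not depend on $\sigma$. Any learner then yields an estimator. Labels are added modulo $L$.

**Case 1: $\Delta=\delta$.** Let $k$ attain the maximum defining $\delta$, and take $T=L$ and $\omega=\rho_k/4$. Then $\omega\theta=\delta/16$. Define $D_\sigma$ as follows.

- For a blank observation, $y$ is uniform, $y_1=y$, and $y_j=y+1$ for $j\ne1$. The score $q_1$ is uniform on $[\frac12,\frac23]$.
- For an observation $(\ell,r)$, set $y=\ell+1-r_1$. Service $j$ returns $y$ if $r_j=1$, and the other element of $\{\ell,\ell+1\}$ otherwise. Thus $y_1=\ell$. The score $q_1$ is uniform on $[\frac13,\frac12)$.

The scores $q_j$, $j\ge2$, are uniform on $[\frac13,\frac23]$. All scores are drawn with fresh randomness.

The strategy with base 1, thresholds $1/2$ and add-on services $\sigma_\ell$ costs at most $c_1+\omega c_k\le b$. Hence $\mathrm{OPT}\ge1-\omega/2+\omega\theta$.

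Now take any strategy $s$. For all $i,j\ne1$ and every label $\ell$,
$$\mathbb E[(r_1-r_j)\mathbf 1\{y_i=\ell\}]\ge\frac{1-\omega}L-\frac{2\omega}L\ge0 .$$
Since $q_i$ is independent of all labels, $s$ conditioned on a base $i\ne1$ is no more accurate than service 1 alone.

Let $z_\ell'$ be the distribution of the service whose answer is returned, given base 1 and a nonblank record with $y_1=\ell$. It is determined by $s$. Let $z_\ell$ be the mixture of $z'_\ell$, with weight $p_1$, and the point mass on service 1. Bounding the accuracy on blank records by $1$ gives
$$R_{D_\sigma}(s)\le1-\frac\omega2+\frac{\omega\theta}L\sum_\ell z_\ell(\sigma_\ell).$$
The loss is therefore at least $\omega\theta Z_\sigma$. By Lemma 9, for some $\sigma$ it exceeds $\delta/128$ with probability greater than $\epsilon$. This argument uses only $\delta>0$.

**Case 2: $\Delta=\alpha$.** Let $k$ attain the maximum defining $\alpha$, and take $T=\omega=1$. Then $\pi_k\theta\ge\alpha/8$. Draw $y$ uniformly and independently of $r$, set $y_j=y+1-r_j$, and let all scores equal $1/2$.

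Each single $y_i$ is uniform and independent of $r$. So the service whose answer $s$ returns is independent of $r$, and its distribution $v$ is determined by $s$. Consequently
$$R_D(s)=\tfrac12+\theta v_\sigma,\qquad C_D(s)\ge\sum_jv_jc_j .$$
Mixing the bases $\sigma$ and 1 shows that $\mathrm{OPT}\ge\frac12+\theta\pi_\sigma$. An $(\alpha/24)$-optimal strategy therefore satisfies $\sum_jv_j(c_j-c_1)\le\beta$ and, for $j=\sigma$,
$$v_j\ge\pi_j-\pi_k/3.\tag{C.4}$$

For such a strategy, no two indices $j<j'\le k$ can both satisfy (C.4). If $\pi_j=1$, we would have $v_j+v_{j'}\ge1+\pi_k/3>1$. Otherwise $0<\pi_{j'}\le\pi_j<1$. Then $\beta>0$, and each of the two indices contributes at least $2\beta/3$ to $\sum_jv_j(c_j-c_1)$, which is impossible.

Let the estimator put all its mass on the smallest $j\le k$ satisfying (C.4), or on service 1 if there is none. Then $Z_\sigma=0$ whenever the learner's output is $(\alpha/24)$-optimal. Lemma 9 finishes the proof. ∎

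### C.7 Proof of Corollary 6

Take $\epsilon=1/8$. Here $\rho_2=1$, $\delta\ge\sqrt{\log2}$, and every strategy is feasible. Let $D_\circ$ be the distribution in which $y$ is uniform, both services return $y+1$, and the scores are independent and uniform on $[0,1]$. Put $D'_\sigma=\frac12D_\sigma+\frac12D_\circ$, with $D_\sigma$ as in Case 1 above.

This halves the accuracy of every strategy. Samples from $D'_\sigma$ can be simulated from samples of $D_\sigma$. So for some $\sigma$, the loss under $D'_\sigma$ exceeds $\delta/256>1/400$ with probability greater than $1/8$.

The assumption in [1] concerns a service's accuracy conditional on the base $i$ and on whether its score is below the threshold. We verify it with or without further conditioning on $y_i$, giving the value $0$ to null conditioning events.

Under $D'_\sigma$, each pair $(y_i,q_i)$ has joint density between $1/(2L)$ and $6/L$. Each conditional accuracy is thus a ratio $A(Q)/B(Q)$ with $0\le A\le B$, where $A$ and $B$ are $(6/L)$-Lipschitz in each entry of $Q$. Correct answers occur only when all scores lie in $[\frac13,\frac23]$, so $A>0$ forces $B\ge1/(6L)$. The ratio therefore equals $A/\max\{B,1/(6L)\}$. Its Lipschitz constant in each entry is at most $2\cdot(6/L)\cdot6L=72$. ∎

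### C.8 Proof of Proposition 7

Let the sets be $V_1,\dots,V_K\subseteq[m]$, which we may assume are nonempty. Let $x$ be uniform on $[m]$, with true label 1. Service $i$ returns label 2 with score 0 on $V_i$, and label 1 with score 1 elsewhere. Set all prices to 1 and $b=2$.

If $V_i\cap V_j=\emptyset$, then base $i$ with thresholds $1/2$ and add-on $j$ has accuracy 1.

Suppose instead that no two sets are disjoint. Given base $i$, all points of $V_i$ produce the same response, so the final service has the same distribution on each of them. The error is then at least $\min_j|V_i\cap V_j|/m\ge1/m$.

Some $N=O(m^2\log K)$ makes the learner's guaranteed loss smaller than $1/m$. Draw that many samples, run the learner, and answer yes exactly when its output has accuracy greater than $1-1/m$. Sampling takes $O(NK)$ time. Evaluating the output takes $O(m)$ operations per stored entry, and the number of entries is at most the learner's running time. The total is $K^{2-\zeta}\mathrm{poly}(m\log K)$, and the answer is correct with probability at least $7/8$. ∎
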